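# A 5/3-Approximation Algorithm for the Metric Clustered Traveling Salesman Problem with Given Start and End Vertices

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An instance of the *clustered traveling salesman problem* (CTSP) consists of a complete undirected graph $G=(V,E)$, nonnegative rational edge lengths $l(e)$ that obey the triangle inequality, and a partition of $V$ into clusters $V_1,\dots,V_k$. We seek a shortest tour through all vertices that finishes each cluster before it enters the next. The number and sizes of the clusters are arbitrary. The variants of the problem differ in what is prescribed about the first and last vertex of each cluster.

Guttmann-Beck, Hassin, Khuller and Raghavachari [7] obtained the approximation ratio $\frac{21}{11}$ when the start and end vertex of every cluster are given. They obtained $\frac95$ when the two end vertices are given in no particular order, $2.643$ when only the start is given, and $2.75$ when neither is given. Using Zenklusen's path algorithm [15], Kawasaki and Takazawa [9] lowered the first two ratios to $\frac{15}{8}$ and $\frac{12}{7}$. Bao, Liu, Yu and Li [2], following [1], lowered the last two to $2.5$ and $1.9$. The first variant contains the *stacker crane problem* (SCP), for which the best published ratio known to us is the $\frac95$ of Frederickson, Hecht and Kim [6] from 1978.

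In this paper we give a $\frac53$-approximation algorithm for CTSP with given start and end vertices, and hence for SCP. When the two end vertices are given in no particular order, we obtain a ratio slightly below $\frac32$. When only the starting vertices are given, we obtain $\frac53+\varepsilon$ for every fixed $\varepsilon>0$. The algorithms are deterministic and run in polynomial time, although the exponents are very large. We do not improve the variant with unspecified end vertices.

Like [7], we compute paths inside the clusters and then join them. Our main contribution is a local search that finds a directed cycle cover which is both short and cheap to connect. Several of its ingredients have precedents.

- Measuring a move by the resulting drop in a minimum spanning tree goes back to Zelikovsky [14].
- The comparison of a local optimum with a global one follows Fisher, Nemhauser and Wolsey [5].
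- Traub and Zenklusen [13] split an optimal tree augmentation into thin pieces that a dynamic program can find.
- Our way of cutting cycles is a discrete relative of the surgery lemma for closed curves [4].
- Dynamic programming over distance cuts comes from [3, 11, 12].

**Outline of the paper:** Section 2 collects the results we need for three related routing problems. Section 3 presents the local search. Sections 4, 5 and 6 treat given start and end vertices, given end vertices, and given starting vertices, respectively.

## 2 Preliminaries

We write $l(F)$ for the total length of a multiset $F$ of edges, and $OPT$ for an optimal tour and for its length. The edges of $OPT$ inside the clusters have total length $L$, and its other edges have total length $A$.

Fix a constant $\alpha$ with $1<\alpha<\frac32$ such that metric TSP has a deterministic polynomial-time $\alpha$-approximation algorithm. Karlin, Klein and Oveis Gharan [8] proved that such a constant exists.

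### 2.1 The traveling salesman path problem

The following result is due to Traub, Vygen and Zenklusen. It is Theorem 17 of [12] for a laminar family of width one, with the algorithm of their Theorem 25 as the subroutine.

**Theorem 2.1** *Fix $\beta>\alpha$ and an integer $K$. Given a metric on $U$, distinct $s,t\in U$, and a chain of subsets of $U$, one can compute in polynomial time a Hamiltonian $s$–$t$ path whose length is at most $\beta\, l(P)-(\beta-1)\,l(P')$ for every Hamiltonian $s$–$t$ path $P$. Here $P'$ consists of those edges of $P$ that lie in a cut of the chain containing at most $K$ edges of $P$.*

It follows that the factor $\beta$ need not be paid on an unavoidable detour.

**Lemma 2.2** *Fix $\beta>\alpha$. Let $P$ be a shortest Hamiltonian $s$–$t$ path on $U$, and let $g=\max_{p\in U}(l(s,p)+l(p,t))$. One can compute in polynomial time a Hamiltonian $s$–$t$ path of length at most*
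$$g+\beta\,(l(P)-g)\ \le\ l(s,t)+\beta\,(l(P)-l(s,t)).$$

**Proof:** Choose $\beta'\in(\alpha,\beta)$ and $K\ge2$ with $\beta'+2(\beta'-1)/(K-1)\le\beta$. Let $p$ attain $g$. Apply Theorem 2.1 with $\beta'$ to the chain of balls centered at $p$.

Let $N(r)$ be the number of edges of $P$ that leave the ball of radius $r$, and let $N_0(r)$ be the number of ends of $P$ outside this ball. Then $N\ge N_0$, $\int N\le l(P)$ and $\int N_0=g$. Wherever $N>K$ we have $N_0\le 2(N-N_0)/(K-1)$. Therefore
$$l(P')\ \ge\int_{N\le K}N_0\ \ge\ g-\frac{2}{K-1}\,(l(P)-g).$$
Substituting this into Theorem 2.1 gives the first bound. The second holds because $g\ge l(s,t)$. ■

### 2.2 The stacker crane problem

An SCP instance is a metric on $W=\{s_1,t_1,\dots,s_k,t_k\}$ with *special arcs* $(s_i,t_i)$ of total length $D$. We regard the $2k$ points as distinct, although some distances may be zero. A solution is a closed walk that traverses every special arc in its direction. By shortcutting, it becomes a tour that alternates between special arcs and single edges.

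The next lemma is the orientation step of Frederickson, Hecht and Kim [6].

**Lemma 2.3** *Let $F$ be a multiset of edges on $W$ that becomes spanning, connected and Eulerian when each pair $\{s_i,t_i\}$ is contracted. One can construct an SCP tour of length at most $l(F)+2D$.*

**Proof:** The degrees of $s_i$ and $t_i$ have the same parity. Add the edge $s_it_i$ whenever both are odd, and let $D'$ be the added length. Orient the resulting graph along a decomposition into cycles. After reversing all directions if necessary, the added edges that point from $t_i$ to $s_i$ have total length at most $D'/2$.

For every $i$ without a correctly directed added edge, add both $(s_i,t_i)$ and $(t_i,s_i)$. The result is a connected Eulerian digraph of length at most $l(F)+D'+D'+2(D-D')$. ■

### 2.3 The rural postman problem

In the *rural postman problem* (RPP), each special edge may be traversed in either direction. We use Theorem 1.2 of Li, Li, Li, Xie and Yang [10], who trace the reduction to work of Lampis.

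**Theorem 2.4** *For every fixed $\beta>\alpha$, RPP has a polynomial-time $\beta$-approximation algorithm.*

## 3 Cycle covers that are cheap to connect

Consider an SCP instance. A *link* is a pair $(t_i,s_j)$, where $j=i$ is allowed, and $s_j$ is its *head*. A *cover* is a set of links $\{(t_i,s_{\sigma(i)})\}$ for a permutation $\sigma$. Together with the special arcs it forms directed cycles, and it is *connected* if there is only one cycle.

For a set $B$ of links, let $\mathrm{mst}(B)$ be the least length of an edge set that connects $W$ when added to $B$ and the special arcs. For use in Section 6, we allow any rational link costs $c(i,j)$ that satisfy
$$c(i,j)\ge l(t_i,s_j),\qquad c(i,j)\le c(i,j')+l(s_j,s_{j'})\qquad\text{for all } i,j,j'. \tag{1}$$

**Theorem 3.1** *Fix a rational $\varepsilon\in(0,1]$. For costs satisfying (1), one can compute in polynomial time a cover $M$ such that every connected cover $H$ satisfies*
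$$c(M)+2\,\mathrm{mst}(M)\ \le\ c(H)+l(H)+\varepsilon\,(D+c(H)).$$

For a minimum-cost cover, which is what [6] uses, the corresponding bound is $c(H)+2\,l(H)$. We start from a minimum-cost cover $M^0$ and repeatedly decrease
$$\Phi=D+c(M)+\mathrm{mst}(M).$$

Fix $H$ for the analysis, and put $Z=D+c(H)$. Since $\mathrm{mst}(M)\le\mathrm{mst}(\emptyset)\le l(H)\le Z$, we have $\Phi\le2Z$ throughout. We also always have $\Phi\ge D+c(M^0)$ and $\Phi\ge l(M)+\mathrm{mst}(M)\ge\mathrm{mst}(\emptyset)$. Thus $\Phi$ never falls below half of its initial value.

Sections 3.1 and 3.2 describe the moves and how to find them. Sections 3.3 to 3.5 show that, up to a small error, the difference between $M$ and $H$ splits into moves that the algorithm considers.

### 3.1 Exchanges

Let the current cover $M$ be given by $\sigma$. A *$\theta$-component* is a component of the graph formed by the special arcs, the links of $M$, and all edges of length at most $\theta$. An index $i$ *meets* the component containing $t_i$, which also contains $s_i$ and $s_{\sigma(i)}$.

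For a nonempty set $X$ of indices, let $n_\theta(X)$ be the number of $\theta$-components it meets, and put
$$\mathrm{drop}(X)=\int_0^\infty (n_\theta(X)-1)\,d\theta .$$
By Kruskal's algorithm, $\mathrm{mst}(M)=\mathrm{drop}(\{1,\dots,k\})$. The analogous formula holds for every set of links. It shows that the decrease in $\mathrm{mst}(B)$ caused by adding a given link can only shrink as $B$ grows.

Let $M_i$ consist of the links of $M$ that leave $t_1,\dots,t_i$, and let $\lambda_i=\mathrm{mst}(M_{i-1})-\mathrm{mst}(M_i)$. We consider walks in the complete digraph on the indices, with loops, where a step from $i$ to $j$ costs
$$a(i,j)=c(i,\sigma(j))-c(i,\sigma(i))+\lambda_i .$$

**Lemma 3.2** *Let $C$ be a closed walk with $N$ steps and index set $X$. If $a(C)<\mathrm{drop}(X)$, one can find a cover for which $\Phi$ is smaller by at least $(\mathrm{drop}(X)-a(C))/N$.*

**Proof:** Suppose first that $C$ is a simple cycle. For each step $(i,j)$, replace $(t_i,s_{\sigma(i)})$ by $(t_i,s_{\sigma(j)})$. This gives a cover $M'$. Since $M\cup M'$ connects all $t_i$ with $i\in X$,
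$$\mathrm{mst}(M\cup M')\le \mathrm{mst}(M)-\mathrm{drop}(X).$$
Now add the replaced links to $M'$ in increasing order of $i$. When link $i$ is added, $M_{i-1}$ is already present, so mst falls by at most $\lambda_i$. Hence $\mathrm{mst}(M')\le\mathrm{mst}(M\cup M')+\sum_{i\in X}\lambda_i$, and $\Phi$ changes by at most $a(C)-\mathrm{drop}(X)$.

In general, split $C$ into at most $N$ simple cycles, ordered so that each cycle after the first shares an index with an earlier one. Their index sets $X_1,X_2,\dots$ satisfy $n_\theta(X)-1\le\sum_m(n_\theta(X_m)-1)$. So $\mathrm{drop}(X)\le\sum_m\mathrm{drop}(X_m)$, and the best of these cycles suffices. ■

### 3.2 The algorithm

Assume $\Phi>0$. Put $\delta=\varepsilon/200$, and let $h$ be the least integer with $(1+\delta)^h\ge1/\delta$. Define
$$\theta_j=(1+\delta)^j\,\delta\Phi/k\quad(j\ge-1),\qquad \gamma_j=\theta_j-\theta_{j-1}\quad(j\ge0).$$
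Since $\theta_j\le\delta\theta_{j+h}$, every edge $e$ satisfies
$$\sum_{j\ge0:\ \theta_{j+h}<l(e)}\gamma_j\ \le\ \delta\, l(e). \tag{2}$$

Let $\mathcal P_j$ be the partition of $W$ into $\theta_j$-components, and write $n_j$ for $n_{\theta_j}$. Let $j^*$ be the first $j\ge0$ with $\mathcal P_j=\{W\}$. As $\mathrm{mst}(M)\le\Phi$, we have $j^*=O(\log(k+1))$.

For each $0\le j\le j^*$ and $S\in\mathcal P_j$, choose points $x_S,y_S\in S$ at maximum distance. Create two *tokens* of *level* $j$ and weight $\gamma_j/2$, located at $x_S$ and $y_S$. An index *reaches* these tokens if it meets $S$. We write $w(Q)$ for the weight of a set $Q$ of tokens. Distances to tokens are distances to their locations.

A *candidate* consists of a closed walk $C$, a level $J$, and a set $Q$ of tokens of level at most $J$, each reached by an index on $C$. Its *value* is
$$a(C)-w(Q)+\sum_{j=0}^J\gamma_j .$$
If $X$ is the index set of $C$, then
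$$w(Q)-\sum_{j=0}^J\gamma_j\ \le\ \sum_{j=0}^J\gamma_j\,(n_j(X)-1)\ \le\ \mathrm{drop}(X).$$
So a candidate of negative value gives an improvement by Lemma 3.2.

The difficulty in searching for a candidate is to avoid counting a token twice. We do this by splitting the tokens into disjoint, simply described sets.

A *basic set* is either a single token or a *ball*, that is, the set of tokens within a given distance of a point of $W$. A *$b$-cell* is an intersection of at most $b$ basic sets and complements of basic sets. Given a list of distinct tokens, a *run* in a set $U$ is a maximal block of consecutive entries that belong to $U$.

The list is *$b$-thin* if the set of all tokens can be split recursively into two parts so that:

- every set that appears is a $b$-cell containing at most $b$ runs;
- every final set contains at most $b$ entries of the list.

A candidate is *$b$-thin* if $C$ is a simple cycle and $Q$ forms a nonempty $b$-thin list whose entries are reached in order during one trip around $C$. Several entries may be reached at the same position of the trip.

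**Lemma 3.3** *For fixed $b$, one can find in polynomial time a candidate whose value is at most that of every $b$-thin candidate.*

**Proof:** We try every $J$, using only tokens of level at most $J$. We keep a table entry for each $b$-cell $U$ and each sequence of at most $b$ ordered pairs of indices. It stores walks with these pairs as their ends, together with a set of tokens of $U$ reached by the walks. Its cost is the $a$-cost of the walks minus the weight of the tokens. The table has polynomial size.

Process the cells in order of size, and try all choices of the following two kinds.

1. Choose at most $b$ distinct tokens of $U$. For each, choose indices $i,i'$ such that $i$ reaches it, and take a cheapest walk from $i$ to $i'$ with at most $k$ steps (possibly none).
2. Split $U$ into two nonempty $b$-cells, and take one stored entry for each.

Concatenate the chosen walks in all possible ways, and keep the cheapest result for each sequence of end pairs. There are at most $2b$ walks, so this takes polynomial time. No token is counted twice, and a stored entry has at most $k$ steps per token.

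Now consider a $b$-thin candidate. Give each of its tokens the part of $C$ from the position where it is reached to the position where the next token is reached, cyclically. Each run then corresponds to a walk. By induction from the final sets upward, the entry for $U$ and the ends of these walks costs no more than the runs in $U$. We return the best entry for the set of all tokens and a single pair $(i,i)$. ■

Figure 1 describes the algorithm. The constant $b$ is that of Lemma 3.6 below.

> **Algorithm CoverSearch**
>
> **Input** An SCP instance, link costs satisfying (1), and an accuracy $\varepsilon$.
>
> **returns** A cover.
>
> **Step 1** Let $M$ be a minimum-cost cover. If $\Phi=0$, **return** $M$.
>
> **Step 2** Build the tokens for $M$, and compute a candidate by Lemma 3.3.
>
> **Step 3** If its value is less than $-\delta\Phi/k$, improve $M$ by Lemma 3.2 and go to Step 2. Otherwise **return** $M$.

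Figure 1: Procedure *CoverSearch*

Each improvement removes an inverse polynomial fraction of $\Phi$. Since $\Phi$ can at most halve, the running time is polynomial.

### 3.3 Assigning tokens to nearby links

A component can have a diameter far larger than the weight of its tokens. We show that, summed over all levels, the distance from the tokens to suitable links of $H$ is nevertheless $O(hZ)$.

**Lemma 3.4** *Some of the tokens can be assigned to links of $H$, each token to at most one link, so that the following hold.*

*(a) The component of a token held by $e$ contains an end of $e$. For each $j$, the links holding tokens of level $j$ form a forest on the parts of $\mathcal P_j$, and each holds at most two such tokens.*

*(b) Each link $e$ holds at most $2h$ tokens, of total weight at most $l(e)$.*

*(c) There are numbers $\rho(e)\ge l(e)$, with sum at most $9hZ$, such that every token of $e$ lies within distance $\rho(e)$ of the head of $e$.*

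*(d) The assigned tokens have total weight at least $\mathrm{mst}(M)-28\delta Z$.*

**Proof:** Let $T$ be an edge set attaining $\mathrm{mst}(M)$. Then $l(H)+l(T)\le2Z$. For a component $S$, let $\partial S$ be the set of points of $S$ incident with an edge of $H\cup T$ that leaves $S$.

For $S\ne W$, let $\Lambda(S)$ be the maximum, over $x,y\in S$, of the length of a shortest Steiner tree in $W$ for $\partial S\cup\{x,y\}$. Put $\Lambda(W)=0$ and $\Lambda_j=\sum_{S\in\mathcal P_j}\Lambda(S)$. Every component is connected by the special arcs and the edges of $M\cup T$ inside it. Hence $\Lambda_j\le\Phi\le2Z$.

*A tree on the children.* Fix $j<j^*$ and $S^+\in\mathcal P_{j+h}$. Call the parts of $\mathcal P_j$ inside $S^+$ its *children*.

Suppose $S^+\ne W$, and let $q\ge1$ edges of $H\cup T$ leave $S^+$. Take a maximal forest of links of $H$ on the children. Since $H$ is a connected cover, every component of this forest is incident with a link leaving $S^+$. So at most $q-1$ edges of $T$ extend the forest to a spanning tree on the children. Let $x,y$ attain $\Lambda(S^+)$. Mark each child that contains a point of $\partial S^+\cup\{x,y\}$ or an end of one of the added edges. At most $3q$ children are marked.

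If $S^+=W$, take a spanning tree of links of $H$ on the children, and mark any one child.

In both cases let $Y$ be the smallest subtree containing the marked children. A child is *exceptional* if it is marked or has degree at least three in $Y$. There are at most $6q$ exceptional children in the first case, and one in the second.

*The assignment.* Tokens of exceptional children stay unassigned. For every other child $S$ we assign both tokens and define a saving $\mathrm{sav}(S)$. The distances from the two tokens to the ends of their links in $S$ will sum to at most $2\,\mathrm{sav}(S)$.

If $S$ is not in $Y$, the first edge on its path to $Y$ is a link of $H$. Give both tokens to this link, and put $\mathrm{sav}(S)=\Lambda(S)$. This is at least the diameter of $S$, so the distance bound holds.

If $S$ is in $Y$, it is incident with exactly two edges of $Y$, both of them links of $H$. Let $u,v$ be their ends in $S$, and put $\mathrm{sav}(S)=\Lambda(S)-l(u,v)$. Take a tree of length at most $\Lambda(S)$ containing $u,v,x_S,y_S$. Let $P$ be its $u$–$v$ path and $P'$ its $x_S$–$y_S$ path. Both have length at least $l(u,v)$.

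- If $P$ and $P'$ are disjoint, the diameter of $S$ is at most $\mathrm{sav}(S)$. We pair $\{u,v\}$ with $\{x_S,y_S\}$ arbitrarily.
- Otherwise the edges lying in exactly one of $P,P'$ form two paths that pair $\{u,v\}$ with $\{x_S,y_S\}$. Their total length is at most $(\Lambda(S)-l(P'))+(\Lambda(S)-l(P))\le2\,\mathrm{sav}(S)$.

Give one token to each of the two links according to the pairing. Property (a) now holds.

*The total saving.* For $S^+\ne W$, we can connect $\partial S^+\cup\{x,y\}$ using the edges of $Y$, a tree of length at most $\Lambda(S)$ for each exceptional child $S$, and the edge $uv$ for each other child in $Y$. Therefore
$$\Lambda(S^+)\ \le\ l(Y)+\sum_{S\text{ child}}\Lambda(S)-\sum_{S\text{ nonexceptional child}}\mathrm{sav}(S).$$
This also holds for $S^+=W$, where the left side is zero. An edge of $H\cup T$ occurs in a tree $Y$ for at most $h$ values of $j$. Summing over all $j$ and $S^+$, the total saving is at most
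$$2hZ+\sum_{j<j^*}(\Lambda_j-\Lambda_{j+h})\ \le\ 4hZ .$$
Let $\rho(e)$ be $l(e)$ plus the sum of the distances from the tokens of $e$ to the corresponding ends of $e$. Then $\sum_e\rho(e)\le Z+8hZ$, which proves (c).

*The weights.* Take back each token of level $j$ whose link satisfies $l(e)>\theta_{j+h}$. By (2), this removes weight at most $\delta Z$. A remaining token of level $j$ on $e$ has $\theta_j<l(e)\le\theta_{j+h}$. This proves (b).

The number of exceptional children at level $j$ is at most one plus twelve times the number of edges of $H\cup T$ longer than $\theta_{j+h}$. Put $\Gamma=\sum_j\gamma_j(|\mathcal P_j|-1)$. By (2), the assigned weight is at least $\Gamma-24\delta Z-\delta Z$. The integral formula for mst gives
$$\Gamma\le\mathrm{mst}(M)\le k\theta_0+(1+\delta)\Gamma\le\Gamma+3\delta Z,$$
and (d) follows. ■

### 3.4 Cutting the cycles

Put $p_i=s_{\sigma(i)}$, and let $\pi$ be the permutation with $H=\{(t_i,p_{\pi(i)})\}$. The cycles of $\pi$ are the exchanges that turn $M$ into $H$. Their total cost is
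$$\sum_i a(i,\pi(i))=c(H)-c(M)+\mathrm{mst}(\emptyset)-\mathrm{mst}(M). \tag{3}$$

Let $e_i$ be the link of $H$ with head $p_i$. Let $Q_i$ be its set of tokens, and put $\rho_i=\rho(e_i)$, so that $w(Q_i)\le\rho_i$. The ends of $e_i$ lie in the components met by $\pi^{-1}(i)$ and by $i$. Define
$$\Delta(i,j)=l(p_i,p_j)+\rho_i+\rho_j,\qquad \eta=\delta/h .$$
The function $\Delta$ obeys the triangle inequality. The *$\Delta$-length* of a sequence of indices is the sum of $\Delta$ over consecutive pairs. A sequence of distinct indices is *taut* if every block $i,\dots,j$ of two or more consecutive terms has $\Delta$-length at most $\Delta(i,j)/\eta$.

**Lemma 3.5** *The indices can be partitioned into simple cycles, each consisting of a taut sequence and one closing step, so that the taut sequences have total $\Delta$-length at most $22hZ$. Moreover, if we call $i$ intact when its predecessor on its cycle is $\pi^{-1}(i)$, then*
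$$\sum_C a(C)-\sum_{i\ \mathrm{intact}}w(Q_i)\ \le\ \sum_i a(i,\pi(i))-\sum_i w(Q_i)+84\delta Z .$$

**Proof:** Start with the cycles of $\pi$. Their total $\Delta$-length is at most $l(M)+l(H)+2\sum_i\rho_i\le21hZ$.

Suppose some cycle has consecutive distinct indices $i_1,\dots,i_{m+1}$ whose $\Delta$-length exceeds $\Delta(i_1,i_{m+1})/\eta$. Choose them with $m$ minimal, so that $i_1,\dots,i_m$ is taut. Let $i_0$ be the predecessor of $i_1$. Replace the steps $(i_0,i_1)$ and $(i_m,i_{m+1})$ by $(i_0,i_{m+1})$ and $(i_m,i_1)$, and set aside the cycle on $i_1,\dots,i_m$. Repeat on the remaining cycles as long as possible. Each cycle that remains at the end becomes taut when any one step is deleted.

Consider one operation, and let $\chi=\Delta(i_1,i_{m+1})$. By (1), the $a$-cost rises by at most $2\,l(p_{i_1},p_{i_{m+1}})$. Only $i_1$ and $i_{m+1}$ can cease to be intact. So the left side of the claimed inequality rises by at most $2\chi$.

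The $\Delta$-length of the remaining cycles falls by at least $(1/\eta-1)\chi\ge\chi/(2\eta)$. Hence the values $\chi$ sum to at most $2\eta\cdot21hZ=42\delta Z$, which proves the inequality. The taut sequences have total $\Delta$-length at most $21hZ+42\delta Z\le22hZ$. ■

### 3.5 Taut cycles give thin candidates

**Lemma 3.6** *There is a constant $b$, depending only on $\varepsilon$, such that some collection of at most $k$ $b$-thin candidates has total value at most*
$$c(H)+l(H)-c(M)-2\,\mathrm{mst}(M)+171\delta Z .$$

**Proof:** We build one candidate from each cycle $C$ of Lemma 3.5. Let $i_1,\dots,i_m$ be its taut sequence and $X$ its index set.

*The list.* List the sets $Q_i$ of the intact indices in this order, and call $i$ the *owner* of the tokens in $Q_i$. Within $Q_i$, put first the tokens reached by the predecessor of $i$. The trip $i_m,i_1,\dots,i_m$ then reaches the tokens in the listed order. Let $J$ be the highest level in the list, or $0$ if the list is empty.

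Between each two consecutive entries there is a *gap*. Its length is $2\rho_i$ if both entries have owner $i$. Otherwise it is the $\Delta$-length of the taut sequence between the two owners. The length of a gap is at least the distance between its two tokens. It is also at least the value $\rho$ of either owner, and so at least the weight of either token. Over all cycles, the gaps have total length at most
$$22hZ+4h\sum_i\rho_i\ \le\ 58h^2Z .$$

Consider a block of two or more entries, from token $z$ with owner $i$ to token $z'$ with owner $i'$. Let $G$ be the total length of its gaps, and let $g,g'$ be the lengths of its first and last gap. If $i=i'$, then $G\le4h\rho_i$. Otherwise $G$ is at most $1+4h$ times the $\Delta$-length from $i$ to $i'$, so tautness gives $G\le5h\,\Delta(i,i')/\eta$. Also $\Delta(i,i')\le l(z,z')+2\rho_i+2\rho_{i'}$. In both cases, with $\kappa=\eta/(5h)$,
$$l(z,z')+2g+2g'\ \ge\ \kappa\,G. \tag{4}$$

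*The splitting.* We refine a partition of the tokens in rounds, starting from the set of all tokens. A gap is *inside* a set if both its tokens belong to that set.

Consider a current set $U$ with at most $q$ runs, and let $G_U$ be the total length of the gaps inside $U$. Put $K=2q/\kappa$. Call a ball *light* if it separates the two tokens of at most $K$ gaps inside $U$. For each run of $U$ with at least two entries, say from $z$ to $z'$, split all current parts of $U$ by $\{z\}$, then by $\{z'\}$, and then by every light ball centered at $z$, in order of radius.

Every set that appears is the intersection of $U$ with at most $4q$ basic sets or complements, namely two singletons and two balls per run. Each singleton separates one gap inside $U$, and each light ball separates at most $K$. So the set contains at most $3q+2qK$ runs.

For a fixed center, the radii at which a ball separates a given gap form an interval no longer than the gap. The radii of balls that are not light therefore have measure at most $G_U/K$. Every ball centered at $z$ with radius less than $l(z,z')$ separates a gap of the run from $z$ to $z'$. Hence the gaps of this run that we separate have total length at least
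$$\max\{g,\ g',\ l(z,z')-G_U/K\}\ \ge\ \tfrac15\,(\kappa G-G_U/K),$$
by (4). Summing over the runs, we separate gaps of total length at least $\kappa G_U/10$.

One round applies this refinement to every current set. Perform $\lceil(10/\kappa)\ln(h^2/\delta)\rceil$ rounds. Every set that appears is then a $b_0$-cell with at most $b_0$ runs, where $b_0$ depends only on $\varepsilon$. The gaps still inside final sets make up at most a fraction $\delta/h^2$ of the total length.

Delete each entry whose following gap is inside a final set. This leaves at most $b_0$ entries in each final set and increases no number of runs. Over all cycles, the deleted weight is at most $58\delta Z$.

*Paying for the levels.* For each intact $i\in X$, both ends of $e_i$ lie in components met by $X$. By Lemma 3.4(a), the list contains at most $2(n_j(X)-1)$ tokens of level $j$. So at every level $X$ reaches two tokens that are not listed.

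For each $j$ with $\max(0,J-h+1)\le j\le J$, insert two such tokens at positions where the trip reaches them. An insertion adds at most one run and one entry to any set. We obtain a $b$-thin candidate with $b=b_0+2h$.

The inserted weight cancels the term $\sum_{j\le J}\gamma_j$ in the value, except for $\sum_{j\le J-h}\gamma_j$. If this remainder is nonzero, then $\theta_J<l(e_i)$ for some $i\in X$, and (2) bounds the remainder by $\delta\,l(e_i)$. The remainders of all cycles therefore sum to at most $\delta Z$.

Now combine (3), Lemma 3.4(d) and Lemma 3.5 with these two losses, and use $\mathrm{mst}(\emptyset)\le l(H)$. The errors add up to $(28+84+58+1)\delta Z=171\delta Z$. ■

**Proof of Theorem 3.1:** The claim is trivial if $\Phi=0$. Otherwise, when *CoverSearch* stops, every $b$-thin candidate has value at least $-\delta\Phi/k\ge-2\delta Z/k$. Lemma 3.6 gives
$$c(M)+2\,\mathrm{mst}(M)\le c(H)+l(H)+173\delta Z,$$
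and $173\delta\le\varepsilon$. ■

## 4 Given start and end vertices

Suppose cluster $V_i$ must be entered at $s_i$ and left at $t_i$. We solve the SCP instance with special arcs $(s_i,t_i)$ in two ways, and substitute a path through $V_i$ for each arc. The vertex of a one-vertex cluster is treated as two points at distance zero. Figure 2 gives the details.

> **Algorithm StartAndEnd**
>
> **Input** A CTSP instance, vertices $s_i,t_i$ for each cluster, and an accuracy $\varepsilon$.
>
> **returns** A clustered tour.
>
> **Step 1** In each $V_i$, compute a Hamiltonian $s_i$–$t_i$ path by Lemma 2.2 with $\beta=\frac32$.
>
> **Step 2** In the graph on the points $s_i,t_i$, contract each pair $\{s_i,t_i\}$. Compute an $\alpha$-approximate tour under shortest-path distances, and expand it into edges. Lemma 2.3 gives an SCP tour $\tau_1$.
>
> **Step 3** Run *CoverSearch* with $c(i,j)=l(t_i,s_j)$ to obtain $M$. Take the special arcs, $M$, and two opposite copies of each edge of a set attaining $\mathrm{mst}(M)$. Shortcut an Euler tour to an SCP tour $\tau_2$.
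>
> **Step 4** In the shorter of $\tau_1,\tau_2$, replace the special arcs by the paths of Step 1, and **return** the result.

Figure 2: Procedure *StartAndEnd*

**Theorem 4.1** *For every fixed rational $\varepsilon\in(0,1]$, Algorithm StartAndEnd runs in polynomial time and returns a tour of length at most*
$$\Big(1+\frac1{3-\alpha}+\varepsilon\Big)\,OPT .$$
*For a sufficiently small constant $\varepsilon$, this ratio is less than $\frac53$.*

**Proof:** The edges of $OPT$ between clusters form a connected cover $H$ of length $A$. After contraction they form a tour, so Lemma 2.3 gives
$$l(\tau_1)\le\alpha A+2D .$$
Theorem 3.1 gives
$$l(\tau_2)\le 2A+D+\varepsilon(A+D).$$
Average these bounds with weights $\mu=1/(3-\alpha)$ and $1-\mu$. The shorter tour has length at most $(1+\mu+\varepsilon)(A+D)$.

By Lemma 2.2, substituting the paths adds at most $\frac32(L-D)$. Since $\mu\ge\frac12$ and $L\ge D$, the total is at most $(1+\mu+\varepsilon)(A+L)$. Finally, $\alpha<\frac32$ implies $\mu<\frac23$. ■

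**Corollary 4.2** *The stacker crane problem in a symmetric metric has a polynomial-time $\frac53$-approximation algorithm.*

**Proof:** Apply Theorem 4.1 with the clusters $\{s_i,t_i\}$. ■

## 5 Given end vertices

Suppose the two end vertices of each cluster are given, and either may be visited first. We use the algorithm of [7] with stronger subroutines. Compute a path between the two ends of each cluster by Lemma 2.2. Solve the RPP instance whose special edges join these ends by Theorem 2.4, and substitute the paths for the special edges.

**Theorem 5.1** *For every fixed $\beta>\alpha$, CTSP with given end vertices has a polynomial-time $\beta$-approximation algorithm. In particular, a ratio below $\frac32$ is attainable.*

**Proof:** Let $D$ be the total length of the special edges. Shortcutting $OPT$ gives an RPP tour of length $A+D$, so the computed RPP tour has length at most $\beta(A+D)$. Substituting the paths adds at most $\beta(L-D)$. ■

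## 6 Given starting vertices

Suppose only the start $s_i$ of each cluster is given. The possible end vertices form the set $E_i=V_i\setminus\{s_i\}$, or $E_i=\{s_i\}$ if $|V_i|=1$. For $v\in E_i$, put
$$d(v)=l(s_i,v),\qquad R(v)=\max_{p\in V_i}\big(l(s_i,p)+l(p,v)\big)-d(v).$$
For $u,v\in E_i$ we have
$$l(u,v)\le R(v)+d(v)-d(u),\qquad\text{and hence}\qquad l(u,v)\le\tfrac12(R(u)+R(v)). \tag{5}$$

For each $v\in E_i$, compute a Hamiltonian $s_i$–$v$ path $path(v)$ on $V_i$ by Lemma 2.2 with $\beta=\frac32$. Write its length as $d(v)+r(v)$. Let $r_i$ be the least value of $r$ on $E_i$, attained at $u$.

Whenever $r(v)>r_i+R(v)$, replace $path(v)$ by a shortcut of $path(u)$ followed by the edge $uv$, and reset $r(v)=r_i+R(v)$. By (5), $path(v)$ still has length at most $d(v)+r(v)$.

We construct two tours. The first uses the weights
$$f(v)=2d(v)+r(v)+\tfrac14R(v).$$
For the second, define
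$$q(v)=\max\{r(v),\ R(v)+\tfrac13r_i\},\qquad m(v)=\tfrac12\big(q(v)-\tfrac13r_i\big)\ \ge\ \tfrac12R(v).$$
Add a new point $t_i$ for each cluster, join it to every $v\in E_i$ by an edge of length $m(v)$, and extend $l$ by shortest paths. By (5), no path becomes shorter by passing through a new point. The link costs
$$c(i,j)=\min_{v\in E_i}\big(d(v)+q(v)+l(v,s_j)\big)$$
satisfy (1). Figure 3 describes the algorithm.

> **Algorithm StartOnly**
>
> **Input** A CTSP instance, a vertex $s_i$ for each cluster, and an accuracy $\varepsilon$.
>
> **returns** A clustered tour.
>
> **Step 1** Give the arc from cluster $i$ to cluster $j\neq i$ the cost $\min_{v\in E_i}(f(v)+l(v,s_j))$. Find a minimum-cost spanning arborescence directed toward cluster 1. For $i\ne1$, let $u_i$ attain the minimum for the arc leaving $i$. Let $u_1$ minimize $f$ on $E_1$.
>
> **Step 2** In the graph on the points $s_i,u_i$, contract each pair $\{s_i,u_i\}$. To the edges $(u_i,s_j)$ of the arborescence, add a minimum-length matching of the odd-degree nodes under shortest-path distances. Apply Lemma 2.3, and substitute $path(u_i)$ for $(s_i,u_i)$ to obtain $\tau_1$.
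>
> **Step 3** Run *CoverSearch* on the points $s_i,t_i$ with costs $c$ and accuracy $\varepsilon/4$. Convert the cover to a tour $\tau_2$ as in the proof of Lemma 6.2.
>
> **Step 4** **return** the shorter of $\tau_1$ and $\tau_2$.

Figure 3: Procedure *StartOnly*

For the analysis, let $v_i^*$ be the last vertex of $V_i$ in $OPT$, and let the path of $OPT$ through $V_i$ have length $d(v_i^*)+y_i$. Put $D^*=\sum_i d(v_i^*)$, so that $OPT=A+D^*+\sum_iy_i$. The definitions and Lemma 2.2 give
$$R(v_i^*)\le y_i,\qquad r(v_i^*)+\tfrac12R(v_i^*)\le\tfrac32y_i,\qquad r_i\le r(v_i^*)\le r_i+R(v_i^*). \tag{6}$$

**Lemma 6.1** $l(\tau_1)\le\frac32OPT+\frac12D^*$.

**Proof:** Let $F$ be the set of edges $(u_i,s_j)$ of the arborescence. The cluster order of $OPT$ contains an arborescence directed toward cluster 1, so
$$l(F)+\sum_if(u_i)\le A+\sum_if(v_i^*).$$
The contracted graph has a tour of length at most $A+\sum_il(u_i,v_i^*)$. The matching costs at most half as much, which by (5) is at most $\frac12A+\frac14\sum_i(R(u_i)+R(v_i^*))$. Lemma 2.3 and the substitution add at most $\sum_i(2d(u_i)+r(u_i))$. Using (6),
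$$l(\tau_1)\le\tfrac32A+\sum_i\big(f(v_i^*)+\tfrac14R(v_i^*)\big)\le\tfrac32A+2D^*+\tfrac32\sum_iy_i .$$
■

**Lemma 6.2** *The cover of Step 3 can be converted in polynomial time to a clustered tour $\tau_2$ with $l(\tau_2)\le(2+\varepsilon)\,OPT-D^*$.*

**Proof:** Let the cover $M$ be given by $\sigma$, and let $T$ attain $\mathrm{mst}(M)$. An edge of $T$ at $t_i$ represents a shortest path that leaves $t_i$ through some $v\in E_i$. Move this end of the edge to $v$, which shortens the edge by $m(v)$. Let $v_1,\dots,v_g$ be the vertices of $E_i$ obtained in this way, with repetitions. Let $v$ now denote a vertex attaining $c(i,\sigma(i))$.

If $g=0$, serve cluster $i$ by $path(v)$, which has length at most $d(v)+q(v)$. Otherwise follow $path(v_1)$ and then visit $v_2,\dots,v_g,v$. By (5), this route has length at most
$$r(v_1)+R(v_2)+\dots+R(v_g)+R(v)+d(v)\ \le\ d(v)+q(v)+2\sum_{j=1}^g m(v_j).$$
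In both cases continue from $v$ to $s_{\sigma(i)}$.

Add two opposite copies of each moved edge of $T$, and regard each cluster path as a single arc. We obtain a connected Eulerian digraph of length at most $c(M)+2\,\mathrm{mst}(M)$. Shortcutting an Euler tour between the cluster paths gives $\tau_2$.

Let $H$ be the connected cover that follows the cluster order of $OPT$. Then
$$c(H)+l(H)\le2A+D^*+\sum_i\big(q(v_i^*)+m(v_i^*)\big).$$
The $i$th summand equals $\frac32q(v_i^*)-\frac16r_i$. We bound it using (6), which also gives $\frac13r_i\le\frac12y_i$.

- If $q(v_i^*)=R(v_i^*)+\frac13r_i$, the summand is $\frac32R(v_i^*)+\frac13r_i\le2y_i$.
- If $q(v_i^*)=r(v_i^*)$, it is at most $r(v_i^*)+\frac12R(v_i^*)+\frac13r_i\le2y_i$.

Thus $c(H)+l(H)\le2\,OPT-D^*$. The special arcs $(s_i,t_i)$ have total length at most $D^*+\sum_im(v_i^*)\le2\,OPT$. The error term in Theorem 3.1 is therefore at most $\frac\varepsilon4\cdot4\,OPT$. ■

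**Theorem 6.3** *For every fixed rational $\varepsilon\in(0,1]$, Algorithm StartOnly runs in polynomial time and returns a tour of length at most $(\frac53+\varepsilon)\,OPT$.*

**Proof:** The shorter tour has length at most $\frac23\,l(\tau_1)+\frac13\,l(\tau_2)$. When we insert the bounds of Lemmas 6.1 and 6.2, the terms in $D^*$ cancel, leaving $(\frac53+\frac\varepsilon3)\,OPT$. ■

## References

[1] X. Bao and Z. Liu, "An improved approximation algorithm for the clustered traveling salesman problem," *Information Processing Letters* **112** (2012), pages 908–910.

[2] X. Bao, Z. Liu, W. Yu and G. Li, "A note on approximation algorithms of the clustered traveling salesman problem," *Information Processing Letters* **127** (2017), pages 54–57.

[3] A. Blum, S. Chawla, D. R. Karger, T. Lane, A. Meyerson and M. Minkoff, "Approximation algorithms for orienteering and discounted-reward TSP," *SIAM J. Comput.* **37** (2007), pages 653–670.

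[4] Y.-W. B. Chen, J. Goodman, F. Hernandez and D. Spector, "An atomic decomposition of one-dimensional metric currents without boundary," arXiv:2502.09871 (2025).

[5] M. L. Fisher, G. L. Nemhauser and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions II," *Mathematical Programming Study* **8** (1978), pages 73–87.

[6] G. N. Frederickson, M. S. Hecht and C. E. Kim, "Approximation algorithms for some routing problems," *SIAM J. Comput.* **7** (1978), pages 178–193.

[7] N. Guttmann-Beck, R. Hassin, S. Khuller and B. Raghavachari, "Approximation algorithms with bounded performance guarantees for the clustered traveling salesman problem," *Algorithmica* **28** (2000), pages 422–437.

[8] A. R. Karlin, N. Klein and S. Oveis Gharan, "A deterministic better-than-3/2 approximation algorithm for metric TSP," *Proceedings of IPCO* (2023).

[9] M. Kawasaki and K. Takazawa, "Improving approximation ratios for the clustered traveling salesman problem," *Journal of the Operations Research Society of Japan* **63** (2020), pages 60–70.

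[10] H. Li, J. Li, W. Li, R. Xie and X. Yang, "Approximating the rural postman problem below 3/2," arXiv:2608.27607 (2026).

[11] V. Traub and J. Vygen, *Approximation Algorithms for Traveling Salesman Problems*, Cambridge University Press (2024).

[12] V. Traub, J. Vygen and R. Zenklusen, "Reducing path TSP to TSP," *SIAM J. Comput.* **51** (2022). Theorem numbers refer to arXiv:1907.10376.

[13] V. Traub and R. Zenklusen, "Local search for weighted tree augmentation and Steiner tree," *Proceedings of SODA* (2022).

[14] A. Z. Zelikovsky, "An 11/6-approximation algorithm for the network Steiner problem," *Algorithmica* **9** (1993), pages 463–470.

[15] R. Zenklusen, "A 1.5-approximation for path TSP," *Proceedings of SODA* (2019).
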